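\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\begin{document}
\title[Classic versus modified MME]{An Exponential Gap Between the Classic and Modified Methods of Moments\\ for Generalized Laplace Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast moment estimators for the variance-gamma (generalized Laplace) distribution approach the Cram\'er--Rao bound as moments are added. For every shape and skewness, we find the exact asymptotics of the Fisher information lost by ordinary moments of order at most $n$, and by absolute moments of order at most $k$. The first loss is an explicit function of $\log n$. The second is, up to an explicit factor, the same function of $k$. As a result, absolute moments up to order $k$ are worth as much as ordinary moments up to order $e^{(\eta+o(1))k}$, where $\eta$ is explicit; at integer shapes they are worth even more. We derive this from a limit theorem for general densities with exponential tails. We also find the exact exponents for generalized hyperbolic distributions, and show that fractional absolute moments reduce the variance-gamma loss to $O(e^{-\varepsilon\sqrt k})$.

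\vspace{3mm}

\noindent{\bf Keywords:} Variance-gamma distribution; method of moments; Fisher information; weighted polynomial approximation
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The generalized Laplace (variance-gamma) family}
The {\it variance-gamma} (VG), or {\it generalized asymmetric Laplace}, distribution is defined by
\begin{equation}\label{eq:cf}
\E[e^{itX}]=e^{imt}\left[1+ict+bt^2/2\right]^{-a},\qquad a,b>0,\quad c,m\in\R .
\end{equation}
It has been a standard model for financial returns since \cite{MS}; see \cite{Book,Review} for its theory. Two features matter here. Its tails are exponential, and its density is not smooth at the location $m$. The shape $a$ sets the strength of this singularity.

\subsection{Estimation by moments}
The likelihood involves a Bessel function and is hard to maximize, so method of moments estimation (MME) is often used instead. Fischer, Gaunt and Sarantsev \cite{FGS} studied the case $c=0$. They found that the classic MME, based on the second and fourth moments, is often poor. Their modified MME, based on the first two absolute moments, came close to maximum likelihood in simulations. They raised the asymmetric case as a problem, and suggested that absolute moments may help for other distributions as well. Formulas for absolute moments of asymmetric VG laws have since been found \cite{Gaunt,GS}.

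This leaves open what causes the improvement and how large it is. Could it be matched by adding a few more ordinary moments and weighting them optimally? How many moments of each kind are needed to come within a given distance of full efficiency?

\subsection{The information in finitely many moments}
The optimal estimator built from given moments is Hansen's generalized MME \cite{Hansen}. Its precision is found by projecting the score onto the span of the moment functions; see \cite{Kagan,Jarrett}. Full efficiency is reached in the limit when the score lies in the closed span \cite{Fintushal,CF}. This criterion holds for both ordinary and absolute VG moments, so it cannot tell them apart. One needs rates of weighted polynomial approximation.

For the weight $e^{-|x|}$, error bounds of logarithmic order for Sobolev classes are due to Lubinsky (see \cite[Section 5]{Lubinsky}). Bizeul and Klartag \cite{BK} strengthened them in $L^2$ and proved their inequality tight. They also observed \cite[Remark 4]{BK} that, for Lipschitz functions, using a separate polynomial on each half-line improves the rate from logarithmic to algebraic. This is the closest earlier work. It concerns the worst case over a class, and gives neither lower bounds nor constants for a given function such as a score.

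Exact constants for individual functions usually come from limit theorems of Bernstein's type, in which polynomials are rescaled into entire functions of exponential type. Ganzburg \cite{Ganzburg} developed these for smooth even weights $e^{-Q}$ with $\inf xQ'(x)/Q(x)>1$; see also \cite{Gorbachev}. That condition excludes exponential tails. The VG density is, in addition, asymmetric and possibly unbounded.

\subsection{Our contributions}
We prove such a limit theorem for densities with exponential tails and a singular point (Theorem~\ref{thm:general}). From it we obtain the information lost by ordinary and by absolute VG moments, with exact constants, for all $a,b,c$ (Theorems~\ref{thm:classic} and~\ref{thm:modified}). Let
\[
\gamma=\max(2a,\,4a-1).
\]
To lose at most $\varepsilon$ of the information about the shape, one needs
\[
\exp\big(\varepsilon^{-1/\gamma+o(1)}\big)\ \text{ ordinary moments},\qquad\text{but only}\qquad \varepsilon^{-1/\gamma+o(1)}\ \text{ absolute moments}.
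\]
Thus the improvement seen in \cite{FGS} is the start of an exponential gap, which no weighting can close. Corollary~\ref{cor:exchange} gives the exact rate of exchange between the two methods. A gap persists for the smooth generalized hyperbolic family (Theorem~\ref{thm:GH}). Finally, $O(\log^2(1/\varepsilon))$ absolute VG moments suffice if fractional orders are allowed (Theorem~\ref{thm:fractional}).

\subsection{Organization of this article}
Section~\ref{sec2} defines the information loss and computes it for the classic MME. Section~\ref{sec3} does the same for the modified MME, compares the two, and turns to other distributions and other moments. Section~\ref{sec4} lists open questions. All proofs are in Appendix~\ref{app}.

\section{Classic Method of Moments Estimation}\label{sec2}

Put
\[
\nu=a-\tfrac12,\qquad \alpha=\frac{\sqrt{c^2+2b}}{b},\qquad \beta=-\frac cb,\qquad \xi=\frac\beta\alpha\in(-1,1),\qquad \rho=(1-\xi^2)^a .
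\]
With $K_\nu$ the modified Bessel function of the second kind, the density of \eqref{eq:cf} is \cite[Section 2.1]{Review}
\begin{equation}\label{eq:pdf}
p(x)=\frac{\alpha\rho}{2^\nu\sqrt\pi\,\Gamma(a)}\,e^{\beta(x-m)}\,u(\alpha|x-m|),\qquad u(z)=z^\nu K_\nu(z).
\end{equation}
Write $s_a=\partial_a\log p$, and similarly $s_b,s_c,s_m$. The first three scores always lie in $L^2(p)$, and $s_m$ does so when $a>3/4$. We observe an i.i.d.\ sample $X_1,\dots,X_N$ and estimate $\theta$ in one of three settings:
\begin{enumerate}
\item[(I)] $\theta=(a,b,c)$, with $m$ known and any $a>0$;
\item[(II)] $\theta=(a,b)$, with $c=0$ and any $a>0$; here $m$ may be unknown, and the moments are then centered at $\overline X$, as in \cite{FGS};
\item[(III)] $\theta=(a,b,c,m)$, with $a>3/4$.
\end{enumerate}
Let $s$ be the vector of scores of $\theta$, and let $I=\E[ss^T]$ be the Fisher information matrix.

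For a finite-dimensional space $V\subset L^2(p)$ containing the constants, let $\Pi$ be the orthogonal projection onto $V$. Define the {\it information in $V$} and the {\it loss} by
\[
I(V)=\E\big[(\Pi s)(\Pi s)^T\big],\qquad L(f;V)=\min_{v\in V}\int (f-v)^2p\,dx .
\]
The diagonal entries of $I-I(V)$ are the losses of the scores. We use the spaces
\begin{align*}
\cP_n&=\operatorname{span}\{(x-m)^j:\ 0\le j\le n\},\\
\cM_k&=\operatorname{span}\{|x-m|^j,\ \sgn(x-m)|x-m|^j:\ 0\le j\le k\},\\
\cF_k&=\operatorname{span}\{|x-m|^{\sqrt j},\ \sgn(x-m)|x-m|^{\sqrt j}:\ 0\le j\le k\}.
\end{align*}
Note that $\cP_{2k+1}$, $\cM_k$ and $\cF_k$ have the same dimension. In setting (II) the scores are even about $m$, so the odd generators can be dropped. The two estimators in \cite{FGS} correspond to $\cP_4$ and $\cM_2$.

We call $\hat\theta$ a {\it moment estimator based on $V$} if
\[
\sqrt N(\hat\theta-\theta)=N^{-1/2}\sum_{i=1}^N\phi(X_i)+o_P(1),
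\]
where the components of $\phi$ lie in $V$, $\E\phi=0$, and $\E[\phi s^T]$ is the identity. This is the usual expansion of estimators that solve moment equations or minimize a quadratic form in them. The next statement is standard \cite{Hansen}. We include a proof because the generators of $\cM_k$ and $\cF_k$ are not smooth in $m$.

\begin{prop}\label{prop:gmm}
Let $V$ be one of the spaces above, with $I(V)$ nonsingular; this holds whenever $V\supseteq\cP_5$. In each of the settings {\rm (I)--(III)}, the smallest limiting covariance matrix of a moment estimator based on $V$ is $I(V)^{-1}$, and it is attained.
\end{prop}

So the losses measure how far the best possible use of the moments falls short of the Cram\'er--Rao bound $I^{-1}$. For $t>1$, define
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\rho\cdot
\begin{cases}
\dfrac{\Gamma(a)\Gamma(\frac12-a)}{a\sqrt\pi}\;t^{-2a}, & a<\frac12,\\[3mm]
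t^{-1}\log t, & a=\frac12,\\[1mm]
\dfrac{8\,\Gamma(a)}{\sqrt\pi\,(4a-1)\Gamma(a-\frac12)}\;t^{1-4a}\log^2t, & a>\frac12,
\end{cases}
\end{equation}
and, for $a>3/4$,
\[
\Lambda_*(t)=\frac{2\alpha^2\rho\,\Gamma(a)}{\sqrt\pi\,(4a-3)\Gamma(a-\frac12)}\;t^{3-4a}.
\]

\begin{thm}\label{thm:classic}
For every VG distribution, as $n\to\infty$,
\[
L(s_a;\cP_n)\sim\Lambda\Big(\frac{\log n}{\pi}\Big),\qquad\text{and, if $a>3/4$,}\qquad L(s_m;\cP_n)\sim\Lambda_*\Big(\frac{\log n}{\pi}\Big).
\]
\end{thm}

\begin{exm}
For the Laplace distribution ($a=1$, $c=0$), the information about $m$ is $\alpha^2$. By Theorem~\ref{thm:classic}, the best estimator of $m$ based on the first $n$ moments has efficiency
\[
1-\frac{2+o(1)}{\log n}.
\]
\end{exm}

\section{Modified Method of Moments}\label{sec3}

\subsection{Main idea}
The elements of $\cM_k$ are the functions that equal a polynomial of degree at most $k$ on each side of $m$. Asymptotically, all the loss comes from the singularity of the score at $m$. Under exponential tails, a polynomial of degree $n$ on the whole line resolves this singularity only to the scale $1/\log n$. On a half-line, a polynomial of degree $k$ resolves the endpoint to the scale $1/k$.

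To state the result, put
\[
\Theta_k=\frac{(1-\xi)^{-\gamma}+(1+\xi)^{-\gamma}}{\pi}\cdot
\begin{cases}
2^{2a-1}\Gamma(a+\frac12)^2, & a\le\frac12,\\[1mm]
\Gamma(2a)^2\sin^2(\pi a), & a>\frac12,\ a\notin\mathbb N,\\[1mm]
\pi^2\Gamma(2a)^2/(4\log^2k), & a\in\mathbb N .
\end{cases}
\]
This does not depend on $k$ unless $a$ is an integer.

\begin{thm}\label{thm:modified}
For every VG distribution, as $k\to\infty$,
\[
L(s_a;\cM_k)\sim\Theta_k\,\Lambda(k).
\]
If $a>3/4$ is not an integer, then
\[
L(s_m;\cM_k)\sim\frac{(1-\xi)^{3-4a}+(1+\xi)^{3-4a}}{\pi}\,\Gamma(2a-1)^2\sin^2(\pi a)\,\Lambda_*(k).
\]
If $a$ is an integer, then $L(s_m;\cM_k)=O(k^{-r})$ for every $r$.
\end{thm}

\subsection{Comparison of the two methods}
Let $n(k)$ be the least $n$ with $L(s_a;\cP_n)\le L(s_a;\cM_k)$. This is the number of ordinary moments needed to replace the absolute moments up to order $k$.

\begin{cor}\label{cor:exchange}
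For every VG distribution, $\log n(k)\sim\pi\,\Theta_k^{-1/\gamma}\,k$ as $k\to\infty$.
\end{cor}

For the product of two independent centered normal variables ($a=1/2$, $c=0$), this gives $n(k)=\exp\{(\pi^2/2+o(1))k\}$. For integer $a$, the order of $\log n(k)$ is $k(\log k)^{2/\gamma}$.

The losses also give the leading term of the whole excess covariance matrix. This term has rank one.

\begin{thm}\label{thm:cov}
Let $V=\cP_n$ or $V=\cM_k$. In settings {\rm (I)} and {\rm (II)}, let $i$ be the coordinate $a$. In setting {\rm (III)}, let $i$ be the coordinate $m$, except that $i$ is again $a$ when $V=\cM_k$ and $a\in\mathbb N$. Let $v$ be the $i$th column of $I^{-1}$. Then, as the order $n$ or $k$ tends to infinity,
\[
I(V)^{-1}=I^{-1}+L(s_i;V)\big(vv^T+o(1)\big).
\]
\end{thm}

\begin{exm}
The gap is already large at small orders. Take $a=1$ in setting (II), and let $z=\alpha|x-m|$. Up to constants, $s_b$ is a multiple of $z$, and $s_a=\log z+\int_0^\infty e^{-tz}(t+2)^{-1}dt$; see \cite[Section 10.38]{NIST}. For $j\ge1$, the Laguerre coefficients of $s_a$ are therefore $d_j=\int_0^1t^j(2-t)^{-1}dt-1/j$. The best limiting variance of $\hat a$ based on $\cM_k$ is $(d_2^2+\dots+d_k^2)^{-1}$. For $k=2,4,10,\infty$ this is approximately $19.3$, $13.8$, $12.7$, $12.6$. The classic MME has limiting variance $132$ \cite[Example 1]{FGS}. (The value $38.67$ given for $k=2$ in \cite[Example 2]{FGS} uses raw second moments in place of covariances. Their simulation gives $21.7$.)
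\end{exm}

\subsection{General case}
Theorems~\ref{thm:classic} and~\ref{thm:modified} are instances of a law that involves only the tail rates and the behavior at the singular point. In this subsection $m=0$, and $p$ need not be a VG density.

\begin{asmp}\label{asmp}
The density $p$ is positive and continuous on $\R\setminus\{0\}$. For some $\lambda_\pm,p_0>0$, $\mu\in(-1,0]$ and $l\in\{0,1\}$,
\[
\log p(x)\sim-\lambda_\pm|x|\quad(x\to\pm\infty),\qquad p(x)\sim p_0|x|^\mu\log^l(1/|x|)\quad(x\to0).
\]
\end{asmp}

Let $\mathcal D=\{\zeta\in\mathbb C:|\Im\zeta|<|\Re\zeta|\}$. Functions such as $|x|^r$, $\sgn x$ and $\log|x|$ extend holomorphically from each half-line to the corresponding half of $\mathcal D$.

\begin{defn}\label{def:sing}
A real function $f$ that extends holomorphically to $\mathcal D$ has {\it singularity $(h,F)$} if there are real polynomials $Q_t$ of bounded degree such that
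\[
F_t(\zeta):=\frac{f(\zeta/t)-Q_t(\zeta)}{h(t)}
\]
converges to $F$ on $\R\setminus\{0\}$ as $t\to\infty$, and satisfies, for all large $t$,
\begin{equation}\label{eq:bound}
|F_t(\zeta)|\le C\big(|\zeta|^{-r_0}+|\zeta|^{r_1}\big),\qquad\zeta\in\mathcal D,
\end{equation}
with fixed $0\le r_0<(\mu+1)/2$ and $r_1\ge0$.
\end{defn}

The constants are expressed through
\[
J(r,\mu)=\frac{\Gamma(r+\mu+1)^2}{(2r+\mu+1)\,\Gamma(-r)^2},\qquad J^*(r,\mu)=\frac{(r!)^2\,\Gamma(r+\mu+1)^2}{2r+\mu+1}.
\]

\begin{thm}\label{thm:general}
Under Assumption~\ref{asmp}, let $f$ have singularity $(h,F)$, and put $\ell(t)=h(t)^2p(1/t)/t$. Then
\begin{align}
L(f;\cP_n)&=(A+o(1))\;\ell\Big(\frac{\lambda_++\lambda_-}{2\pi}\log n\Big),\label{eq:genP}\\
L(f;\cM_k)&=(B+o(1))\,\big[\ell(\lambda_+k)+\ell(\lambda_-k)\big],\label{eq:genM}
\end{align}
where $F$, $A$ and $B$ are given by any row of the following table, with $r>-(\mu+1)/2$:
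\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
F(x)&A&B\\\hline
0&0&0\\
|x|^r&2^{2r+\mu+1}J\big(\frac r2,\frac{\mu-1}2\big)&J(r,\mu)\\
\sgn(x)|x|^r&2^{2r+\mu+1}J\big(\frac{r-1}2,\frac{\mu+1}2\big)&J(r,\mu)\\
x^r\log|x|,\ \ r=0,2,4,\dots&2^{2r+\mu-1}J^*\big(\frac r2,\frac{\mu-1}2\big)&J^*(r,\mu)\\
x^r\log|x|,\ \ r=1,3,5,\dots&2^{2r+\mu-1}J^*\big(\frac{r-1}2,\frac{\mu+1}2\big)&J^*(r,\mu)
\end{array}
\]
For \eqref{eq:genM}, the polynomial $Q_t$ and the sign of $F$ may be chosen separately on the two halves of $\mathcal D$.
\end{thm}

A singularity is not needed for absolute moments to win. The {\it generalized hyperbolic} density is proportional to $e^{\beta(x-m)}u\big(\alpha\sqrt{\delta^2+(x-m)^2}\big)$, with $u$ as in \eqref{eq:pdf}, $\nu\in\R$, $\delta>0$ and $\alpha>|\beta|$. It is analytic on the real line, and includes the hyperbolic and normal inverse Gaussian laws. Let $\Delta(V)$ be the sum of the losses of its five scores.

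\begin{thm}\label{thm:GH}
For every such generalized hyperbolic distribution,
\[
\limsup_{n\to\infty}\frac{\log\Delta(\cP_n)}{\log n}=-\frac{2\alpha\delta}{\pi},\qquad
\limsup_{k\to\infty}\frac{\log\Delta(\cM_k)}{\sqrt k}=-\sqrt{8(\alpha-|\beta|)\delta}.
\]
\end{thm}

\subsection{Fractional moments}
We return to the VG family. Replacing the orders $0,1,\dots,k$ by their square roots gives a further large gain. These orders do not depend on the unknown parameters.

\begin{thm}\label{thm:fractional}
For every VG distribution there are $C,\varepsilon>0$ such that
\[
L(f;\cF_k)\le Ce^{-\varepsilon\sqrt k}
\]
for $f=s_a,s_b,s_c$, and also for $f=s_m$ if $a>3/4$. Hence $I(\cF_k)^{-1}=I^{-1}+O(e^{-\varepsilon\sqrt k})$ in each of the settings {\rm (I)--(III)}.
\end{thm}

\section{Conclusion and Further Research}\label{sec4}

Ordinary moments recover the Fisher information of a VG sample only at a logarithmic rate, however they are weighted. Absolute moments recover it at an algebraic rate, and fractional absolute moments at least at a root-exponential rate. This holds for every shape and skewness. Theorems~\ref{thm:general} and~\ref{thm:GH} confirm, for large orders, the suggestion of \cite{FGS} that absolute moments help in other families too.

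Several questions remain. We do not know the best rate over all choices of $k$ real orders. Theorem~\ref{thm:cov} does not cover $a\le3/4$ when $c$ and $m$ are both unknown; there the information about $m$ is infinite, and one would need the growth rate of its projection. Finally, we let $N\to\infty$ first and the number of moments second. How many moments to use for a given $N$ is a separate problem.

\appendix

\section{Proofs}\label{app}

Below, $C$ and $\varepsilon_0$ are positive constants that may change from line to line. We write $\hat g(t)=\int g(y)e^{ity}dy$, and call the support of $\hat g$ the {\it spectrum} of $g$. Standard facts about Bessel functions and orthogonal polynomials are taken from \cite[Chapters 10 and 18]{NIST}.

\vspace{3mm}

\noindent\emph{Proof of Proposition~\ref{prop:gmm}.}
Write $1+ct-bt^2/2=(1-u_1t)(1-u_2t)$ with $u_1>0>u_2$. For $j\ge2$, the $j$th cumulant divided by $(j-1)!$ is $w_j=a(u_1^j+u_2^j)$. Thus $w_{j+2}=-cw_{j+1}+(b/2)w_j$. Since $w_2w_4>w_3^2$, the equations for $j=2,3$ determine $(b,c)$. Then $a=w_2/(b+c^2)$ and $m=\E X+ac$. So $\theta$ is a smooth function of the first five moments. It follows that $I(\cP_5)$ is nonsingular, and that substituting sample moments gives a $\sqrt N$-consistent estimator $\tilde\theta$.

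Let $\psi(x-m)$ be the vector of nonconstant generators of $V$; in setting (II), keep only the even ones. Put $g_\theta(x)=\psi(x-m)-\E_\theta\psi(X-m)$, $\Sigma=\E[g_\theta g_\theta^T]$ and $D=\E[g_\theta s^T]$. Then $I(V)=D^T\Sigma^{-1}D$. The map $\theta'\mapsto\E_\theta g_{\theta'}(X)$ has derivative $-D$ at $\theta$. In setting (II), its derivative with respect to the centering point is zero by symmetry.

Each component of $\psi$ is either the sign function, or is locally Lipschitz with a polynomially bounded derivative. Hence its translates over a bounded range form a Donsker class, and depend continuously on the shift in $L^2(p)$. By \cite[Lemma 19.24]{vdV}, the sample averages satisfy
\[
\bar g_{\tilde\theta}=\bar g_\theta-D(\tilde\theta-\theta)+o_P(N^{-1/2}).
\]
Let $\hat\theta=\tilde\theta+I(V)^{-1}D^T\Sigma^{-1}\bar g_{\tilde\theta}$, where the matrices, which are continuous in $\theta$, are evaluated at $\tilde\theta$. This is a moment estimator with $\phi_0=I(V)^{-1}\Pi s$, whose covariance matrix is $I(V)^{-1}$. For any other moment estimator, $\phi-\phi_0$ is uncorrelated with $\Pi s$, and hence with $\phi_0$. This proves minimality. \hfill$\Box$

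\vspace{3mm}

Theorem~\ref{thm:general} needs three lemmas. The substitution $x=y^2$ turns a half-line with an exponential tail into a line with Gaussian tails. We therefore treat two kinds of {\it profile} $U$ together, each with its own {\it bandwidth} $\omega_n$:
\[
\begin{array}{lll}
\text{(E)}&U(y)=\sigma_\pm|y|\ \text{ for }\pm y\ge0,&\omega_n=\pi^{-1}(\sigma_++\sigma_-)\log n;\\[1mm]
\text{(G)}&U(y)=\sigma y^2,&\omega_n=2\sqrt{\sigma n}.
\end{array}
\]
Here $\sigma_\pm,\sigma>0$. The first lemma says that polynomials of degree $n$ correspond to the frequencies below $\omega_n$. In case (E), the proof maps a strip to the disc, a device also used in \cite{BK}.

\begin{lemma}\label{lem:band}
For each profile $U$ there is a function $\chi(y)=e^{-\tau y^2}$, $\tau>0$, with the following properties. For all $\varepsilon\in(0,1)$ and $q>0$ there is $C$ such that, for $n\ge2$:

{\rm (i)} If $\int|g|e^{U}\le1$ and $\int y^jg\,dy=0$ for $0\le j\le n$, then $|\hat g(t)|\le Ce^{-q\omega_n}$ for $|t|\le(1-\varepsilon)\omega_n$.

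{\rm (ii)} If $P\in\cP_n$ and $\int|P|e^{-U}\le1$, then $|\widehat{P\chi}(t)|\le Ce^{-q|t|}$ for $|t|\ge(1+\varepsilon)\omega_n$.
\end{lemma}

\noindent\emph{Proof.} {\it Case (G).} Take $\chi=e^{-2U}$, and let $H_j$ be the Hermite polynomials, orthonormal for the probability density proportional to $\chi$. Cram\'er's inequality states that $|H_j|\le Ce^{U}$ uniformly in $j$. The generating function gives $e^{ity}=\sum_j(i\sgn t)^j\pi_j^{1/2}H_j(y)$, where $(\pi_j)$ is the Poisson distribution with mean $t^2/(4\sigma)$.

In (i), this mean is at most $(1-\varepsilon)^2n$. The Chernoff bound gives $|\hat g(t)|\le C\sum_{j>n}\pi_j^{1/2}\le Ce^{-\varepsilon_0n}$. In (ii), the mean is at least $(1+\varepsilon)^2n$, and only the terms $j\le n$ contribute. Thus $|\widehat{P\chi}(t)|\le C\sum_{j\le n}\pi_j^{1/2}\le Ce^{-\varepsilon_0t^2}$.

\smallskip

{\it Case (E).} Put $d=\sigma_++\sigma_-$ and $\varphi=\pi\sigma_+/d$. The function
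\[
T(\zeta)=\frac{w-e^{i\varphi}}{w-e^{-i\varphi}},\qquad w=e^{i\varphi}e^{\pi\zeta/d},
\]
maps the strip $S=\{-\sigma_+<\Im\zeta<\sigma_-\}$ conformally onto the unit disc, and $T(0)=0$. We have $1-|T|^2=4\sin\varphi\,\Im w/|w-e^{-i\varphi}|^2$, and $|w-e^{-i\varphi}|\ge|w|\sin\varphi$ when $\Im w\ge0$. Hence
\begin{equation}\label{eq:T}
1-|T(t)|^2\ge e^{-\pi|t|/d}\sin^2\varphi\quad(t\in\R),\qquad|1-T(\zeta)|\le2e^{-\pi\Re\zeta/d}\quad(\zeta\in\overline S).
\end{equation}
In (i), $\hat g$ is holomorphic and bounded by $1$ on $S$, and vanishes to order $n+1$ at zero. By the Schwarz lemma, $|\hat g|\le|T|^{n+1}$. For $|t|\le(1-\varepsilon)\omega_n$, this is at most $\exp(-\frac12n^{\varepsilon}\sin^2\varphi)$, which proves (i).

For (ii), take $\chi(y)=e^{-y^2}$. We may assume that $P$ is real, so it suffices to bound $\int P\chi e^{-ity}dy$ for $t\ge(1+\varepsilon)\omega_n$. The Fourier transform of $\chi(y)e^{-ity}$ is $G(\zeta)=\sqrt\pi e^{-(\zeta-t)^2/4}$. For an integer $r\ge1$, put
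\[
g(y)=\frac1{2\pi}\int_\R G(\zeta)\big(1-T(\zeta)^{n+1}\big)^re^{-i\zeta y}\,d\zeta .
\]
Move the contour to $\Im\zeta=-\sigma_+$ if $y>0$, and to $\Im\zeta=\sigma_-$ if $y<0$. Since $|1-T^{n+1}|\le(n+1)|1-T|$, the second bound in \eqref{eq:T} gives
\[
|g(y)|\le C_r\big(ne^{-\pi t/d}\big)^re^{-U(y)}\le C_r\exp\Big(-\frac{r\pi\varepsilon t}{(1+\varepsilon)d}\Big)e^{-U(y)}.
\]
As $\hat g-G$ vanishes to order $n+1$ at zero, $\int P\chi e^{-ity}dy=\int Pg\,dy$. Taking $r$ large proves (ii). \hfill$\Box$

\vspace{3mm}

Call a weight $W$ {\it admissible} if it is positive and continuous on $\R\setminus\{0\}$ and, for some profile $U$, $w_0>0$, $\kappa\in(-1,1]$ and $l\in\{0,1\}$,
\[
\log W(y)\sim-2U(y)\quad(|y|\to\infty),\qquad W(y)\sim w_0|y|^\kappa\log^l(1/|y|)\quad(y\to0).
\]
Let $\|\cdot\|_W$ be the norm of $L^2(W)$, and let $E_n(f)$ be the distance in this norm from $f$ to $\cP_n$.

\begin{lemma}\label{lem:transfer}
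Let $W$ be admissible, $\varepsilon\in(0,1)$, $q>0$ and $r\in\mathbb N$. The following hold for large $n$.

{\rm (i)} If $|H(y)|\le(1+|y|)^r$ and the spectrum of $H$ lies in $\{|t|\le(1-\varepsilon)\omega_n\}$, then $E_n(H)\le Ce^{-q\omega_n}$.

{\rm (ii)} There is $\chi(y)=e^{-\tau y^2}$, depending only on $W$ and $\varepsilon$, such that $\chi^2/W$ decays exponentially at infinity and
\[
\Big|\int yP(y)\chi(y)e^{ity}dy\Big|\le Ce^{-q|t|}\|P\|_W,\qquad P\in\cP_n,\quad|t|\ge(1+\varepsilon)\omega_n .
\]
\end{lemma}

\noindent\emph{Proof.} (i) By duality, $E_n(H)=\int Hg$, where $g=RW$, $\|R\|_W=1$ and $R\perp\cP_n$. For each $\varepsilon'>0$, the Cauchy--Schwarz inequality gives $\int|y^jg|e^{(1-\varepsilon')U}\le C$. Apply Lemma~\ref{lem:band}(i) to $y^jg$, with degree $n-j$, profile $(1-\varepsilon')U$ and $\varepsilon'$ small. We get
\[
|\hat g^{(j)}(t)|\le Ce^{-2q\omega_n},\qquad|t|\le(1-\varepsilon/3)\omega_n,\quad0\le j\le r+2.
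\]
Let $\eta$ be smooth and even, equal to $1$ for $|t|\le1-2\varepsilon/3$ and to $0$ for $|t|\ge1-\varepsilon/3$. Define $g_1$ by $\hat g_1(t)=\hat g(t)\eta(t/\omega_n)$. The condition on the spectrum of $H$ gives $\int Hg=\int Hg_1$. Integration by parts gives $|g_1(y)|\le C\omega_ne^{-2q\omega_n}(1+|y|)^{-r-2}$, and (i) follows.

(ii) Since $y^2/W$ is integrable near zero, the Cauchy--Schwarz inequality gives $\int|yP|e^{-(1+\varepsilon')U}\le C\|P\|_W$. Apply Lemma~\ref{lem:band}(ii) to $yP$, with degree $n+1$, profile $(1+\varepsilon')U$ and $\varepsilon'$ small. The decay of $\chi^2/W$ is clear from the choice of $\chi$ in that proof. \hfill$\Box$

\vspace{3mm}

Let $\mathcal E$ be the space of tempered distributions with spectrum in $[-1,1]$. By the Paley--Wiener--Schwartz theorem, these are the entire functions of exponential type at most $1$ with polynomial growth on $\R$. Let $\|\cdot\|_\kappa$ be the norm of $L^2(|y|^\kappa dy)$, and put
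\[
D_\kappa(F)=\inf_{H\in\mathcal E}\|F-H\|_\kappa^2 .
\]

\begin{lemma}\label{lem:limit}
Let $W$ be admissible. Let $F_n$ be holomorphic on a fixed double sector $\{|\Im\zeta|<\vartheta|\Re\zeta|\}$, real on $\R\setminus\{0\}$, and bounded on the sector by $C(|\zeta|^{-r_0}+|\zeta|^{r_1})$, where $0\le r_0<(\kappa+1)/2$ and $r_1\ge0$. If $F_n\to F$ on $\R\setminus\{0\}$, then $D_\kappa(F)<\infty$ and
\[
e_n:=\frac{\omega_n}{W(1/\omega_n)}\,E_n\big(F_n(\omega_n\,\cdot)\big)^2\longrightarrow D_\kappa(F).
\]
\end{lemma}

\noindent\emph{Proof.} Write $\omega=\omega_n$ and $W_n(y)=W(y/\omega)/W(1/\omega)$, so that
\[
e_n=\min_{P\in\cP_n}\int|F_n(y)-P(y/\omega)|^2W_n(y)\,dy .
\]
We have $W_n(y)\to|y|^\kappa$. Put $W_0(y)=|y|^\kappa\log^l(e+1/|y|)$. Then $W\le CW_0$, and $\chi^2/W\le C/W_0$ for any $\chi$ from Lemma~\ref{lem:transfer}(ii). Therefore
\begin{equation}\label{eq:dom}
W_n(y)\le C|y|^{\kappa}\big(1+|\log|y||\big),\qquad\frac{\chi(y/\omega)^2}{W_n(y)}\le C|y|^{-\kappa}\big(1+|\log|y||\big).
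\end{equation}

{\it Step 1: upper bound.} Let $\Phi$ be a Schwartz function with spectrum in $[-1/2,1/2]$, such that $\hat\Phi\ge0$ and $\hat\Phi=1$ near zero. Let $\eta$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $G_n=\Phi*(\eta F_n)$ and $G=\Phi*(\eta F)$. These functions have spectrum in $[-1/2,1/2]$ and are bounded by $C(1+|y|)^{r_1}$. Also $G_n\to G$ pointwise.

By Cauchy's estimates, $|(\eta F_n)^{(j)}(y)|\le C_j(1+|y|)^{r_1-j}$ for every $j$. Since $\int\Phi=1$ and all higher moments of $\Phi$ vanish, Taylor's formula gives the same bounds for $|\eta F_n-G_n|$. Thus
\begin{equation}\label{eq:rapid}
|F_n(y)-G_n(y)|\le C_j|y|^{-r_0}(1+|y|)^{-j}\quad\text{for every }j .
\end{equation}
In particular, $\|F-G\|_\kappa<\infty$. Hence $D_\kappa(F)$ is the infimum of $\|F-G-H\|_\kappa^2$ over those $H\in\mathcal E$ with $\|H\|_\kappa<\infty$.

Fix such an $H$, and put $H_\varepsilon(y)=H((1-\varepsilon)y)\Phi(\varepsilon y)/\Phi(0)$. This function decays rapidly and has spectrum in $\{|t|\le1-\varepsilon/2\}$. By continuity of dilations, $\|H_\varepsilon-H\|_\kappa\to0$ as $\varepsilon\to0$. Lemma~\ref{lem:transfer}(i) gives $E_n\big((G_n+H_\varepsilon)(\omega\,\cdot)\big)=O(e^{-\omega})$. By \eqref{eq:dom}, \eqref{eq:rapid} and dominated convergence,
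\[
\limsup e_n\le\lim\int|F_n-G_n-H_\varepsilon|^2W_n=\|F-G-H_\varepsilon\|_\kappa^2 .
\]
Let $\varepsilon\to0$ and take the infimum over $H$. This gives $\limsup e_n\le D_\kappa(F)$.

\smallskip

{\it Step 2: lower bound.} Let $P_n$ be the minimizing polynomial, and put $R_n(y)=F_n(y)-P_n(y/\omega)$. Since $P_n$ is a projection, $\|P_n\|_W\le\|F_n(\omega\,\cdot)\|_W\le C\omega^{r_1}$. By Step 1, the sequence $R_n\sqrt{W_n}$ is bounded in $L^2(\R)$. Pass to a subsequence along which $e_n$ tends to its lower limit and $R_n\sqrt{W_n}$ converges weakly. Write the weak limit as $R|y|^{\kappa/2}$. Then $\|R\|_\kappa^2\le\liminf e_n$, so it suffices to show that $F-R\in\mathcal E$.

Let $g$ be a Schwartz function with compact spectrum disjoint from $[-1,1]$. This spectrum lies in $\{|t|\ge1+\varepsilon\}$ for some $\varepsilon$; take the corresponding $\chi$ from Lemma~\ref{lem:transfer}(ii). Writing $g$ as the inverse transform of $\hat g$ and applying that lemma, we get
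\[
\int y\,P_n(y/\omega)\,\chi(y/\omega)\,g(y)\,dy=\omega^2\int xP_n(x)\chi(x)g(\omega x)\,dx\longrightarrow0 .
\]
By dominated convergence, $\int yF_n\chi(y/\omega)g\,dy\to\int yFg\,dy$. By \eqref{eq:dom}, $yg\,\chi(y/\omega)/\sqrt{W_n}\to yg|y|^{-\kappa/2}$ strongly in $L^2(\R)$, and so $\int yR_n\chi(y/\omega)g\,dy\to\int yRg\,dy$. Hence $\int y(F-R)g\,dy=0$ for all such $g$.

This means that $y(F-R)$ agrees almost everywhere with some $H\in\mathcal E$. Near zero, $H(y)/y=F-R$ is square integrable against $|y|^\kappa$. As $\kappa\le1$, this forces $H(0)=0$. Therefore $F-R=H/y\in\mathcal E$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:general}.}
{\it Step 1: the line.} The weight $W=p$ is admissible of kind (E), with $\sigma_\pm=\lambda_\pm/2$ and $\kappa=\mu$. For $t=\omega_n$, the function $f$ differs from $h(t)F_t(t\,\cdot)$ by a polynomial of bounded degree. So Lemma~\ref{lem:limit} gives \eqref{eq:genP} with $A=D_\mu(F)$.

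\smallskip

{\it Step 2: the half-lines.} The loss $L(f;\cM_k)$ is the sum of two half-line errors. Consider $x>0$; the other side is the same after reflection. The weight $W(y)=|y|p(y^2)$ is admissible of kind (G), with $\sigma=\lambda_+/2$ and $\kappa=2\mu+1$. The best approximation to an even function under an even weight is even. Hence
\begin{equation}\label{eq:square}
\min_{P\in\cP_k}\int_0^\infty(f-P)^2p\,dx=E_{2k}\big(f(y^2)\big)^2=E_{2k+1}\big(f(y^2)\big)^2 .
\end{equation}
Put $t=\lambda_+k$, so that $\omega=\omega_{2k}=2\sqrt t$. Up to a polynomial of bounded degree, $f(y^2)=h(t)F_t((\omega y)^2/4)$. The functions $F_t(y^2/4)$ satisfy the hypotheses of Lemma~\ref{lem:limit}, because $2r_0<\mu+1=(\kappa+1)/2$. Also $W(1/\omega)/\omega\sim4^{-\mu-1}p(1/t)/t$. Thus \eqref{eq:square} equals $(B+o(1))\ell(\lambda_+k)$, where $B=4^{-\mu-1}D_{2\mu+1}(F(y^2/4))$.

\smallskip

{\it Step 3: the constants.} Both $A$ and $B$ depend only on $F$ and $\mu$, so we may compute them with any convenient admissible weight. For the Laguerre polynomials $L_j^{(\mu)}$, $\mu>-1$, Rodrigues' formula gives
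\[
\int_0^\infty x^rL_j^{(\mu)}(x)\,x^\mu e^{-x}dx=\frac{\Gamma(r+\mu+1)\Gamma(j-r)}{j!\,\Gamma(-r)},\qquad\int_0^\infty\big(L_j^{(\mu)}\big)^2x^\mu e^{-x}dx=\frac{\Gamma(j+\mu+1)}{j!}.
\]
Sum the squared orthonormal coefficients over $j>k$. The squared distance from $x^r$ to $\cP_k$ in $L^2(x^\mu e^{-x})$ is then
\begin{equation}\label{eq:laguerre}
(J(r,\mu)+o(1))\,k^{-(2r+\mu+1)} .
\end{equation}
At an integer $r\ge0$, the function $1/\Gamma(-r)$ vanishes and has derivative $\pm r!$. Differentiating the coefficients in $r$ shows that \eqref{eq:laguerre} holds for $x^r\log x$, with $J^*$ in place of $J$.

Now take $f=F$, for which $h(t)=t^{-r}$. Step 2 with the weight $x^\mu e^{-x}$ gives the values of $B$. To find $A$, apply Lemma~\ref{lem:limit} with $W=|y|^\mu e^{-y^2}$, for which $\omega_{2k}=2\sqrt k$, and substitute $x=y^2$. If $F$ is even, we obtain \eqref{eq:laguerre} with parameters $(\frac r2,\frac{\mu-1}2)$. If $F$ is odd, we first factor out $y$, and obtain parameters $(\frac{r-1}2,\frac{\mu+1}2)$. In both cases the power of $k$ equals $(2/\omega_{2k})^{2r+\mu+1}$. In the logarithmic rows, $\log|y|=\frac12\log x$ contributes a factor $1/4$. \hfill$\Box$

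\vspace{3mm}

\noindent\emph{Proof of Theorems~\ref{thm:classic} and~\ref{thm:modified}.}
{\it Step 1: reductions.} Replace $X$ by $\alpha(X-m)$. This leaves the loss of $s_a$ unchanged and divides that of $s_m$ by $\alpha^2$. So let $m=0$ and $\alpha=1$. Assumption~\ref{asmp} holds with $\lambda_\pm=1\mp\xi$, and the argument of $\ell$ in \eqref{eq:genP} is $\pi^{-1}\log n$.

The change of parameters from $(b,c)$ to $(\alpha,\beta)$ does not involve $a$ or $m$. Hence $s_b$ and $s_c$ are linear combinations of $s_\alpha$ and the polynomial $s_\beta=x-\E X$. With $z=|x|$, and up to additive constants,
\[
s_a=\partial_\nu\log u(z),\qquad s_\alpha=z\,\frac{u'(z)}{u(z)},\qquad s_m=-\sgn(x)\,\frac{u'(z)}{u(z)} .
\]
For real $\nu$, the function $K_\nu$ has no zeros in $\Re z>0$. In that half-plane, $K_\nu(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$ as $z\to\infty$, locally uniformly in complex $\nu$. By Cauchy's estimates, the three scores are holomorphic on $\mathcal D$ and are $O(|\zeta|)$ at infinity.

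We use the following observation to discard remainders. Let $g$ be holomorphic on $\mathcal D$, polynomially bounded away from zero, and $O(|\zeta|^r)$ at zero, with $r>-(\mu+1)/2$. Then $t^rg(\zeta/t)$ satisfies \eqref{eq:bound}. If moreover $g=o(|\zeta|^r)$ at zero, then $t^rg(\zeta/t)\to0$.

For $\nu\notin\mathbb Z$, we have $u=2^{\nu-1}\Gamma(\nu)v_\nu$, where
\begin{equation}\label{eq:series}
v_\nu(z)=S_{-\nu}(z^2)+b_\nu z^{2\nu}S_\nu(z^2),\qquad b_\nu=\frac{\Gamma(-\nu)}{4^\nu\Gamma(\nu)},\qquad S_\nu(w)=\sum_{j\ge0}\frac{(w/4)^j}{j!\,(1+\nu)_j}.
\end{equation}
The expansions below hold as $z\to0$ in the right half-plane. The letter $Q$ denotes various polynomials in $x$, and $C'$ a real constant.

\smallskip

{\it Step 2: $a\le1/2$.} If $a<1/2$, the second term of \eqref{eq:series} dominates, and
\[
p(x)\sim\frac{\rho\,\Gamma(\frac12-a)}{4^a\sqrt\pi\,\Gamma(a)}\,z^{2a-1},\qquad s_a=\text{const}+2\log z+o(1),\qquad s_\alpha=\text{const}+o(1).
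\]
So $\mu=2a-1$, and $s_a$ has singularity $(2,\log|x|)$. The table gives $A=4^{a-1}\Gamma(a)^2/a$ and $B=\Gamma(2a)^2/(2a)$. Thus $A\ell(t)\sim\Lambda(t)$. By the duplication formula, $B/A=2^{2a-1}\Gamma(a+\frac12)^2/\pi$.

If $a=1/2$, then $p(x)\sim(\rho/\pi)\log(1/z)$ and $s_\alpha=\text{const}+o(1)$. Since $K_\nu$ is even in $\nu$, we have $s_a=\text{const}+\log z$ exactly. Here $h=1$, $A=\pi$ and $B=1$, and again $A\ell(t)\sim\Lambda(t)$.

For every $a$, we have $\Lambda(\lambda k)\sim\lambda^{-\gamma}\Lambda(k)$. So Theorem~\ref{thm:general} gives both results for $a\le1/2$.

\smallskip

{\it Step 3: $a>1/2$.} Now $\mu=0$ and $p(0)=\rho\Gamma(\nu)/(2\sqrt\pi\,\Gamma(a))$. If $\nu\notin\mathbb N$, then \eqref{eq:series} gives
\begin{equation}\label{eq:exp}
\begin{split}
s_a&=Q+(2b_\nu\log z+C')z^{2\nu}+o(z^{2\nu}),\\
s_\alpha&=Q+2\nu b_\nu z^{2\nu}+o(z^{2\nu}),\\
s_m&=Q-2\nu b_\nu\sgn(x)z^{2\nu-1}+o(z^{2\nu-1}).
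\end{split}
\end{equation}
Hence $s_a$ and $s_m$ have the respective singularities
\[
\big(-2b_\nu t^{-2\nu}\log t,\ |x|^{2\nu}\big),\qquad\big(-2\nu b_\nu t^{1-2\nu},\ \sgn(x)|x|^{2\nu-1}\big).
\]
For $s_m$ we need $2\nu-1>-1/2$, which is the condition $a>3/4$.

Next let $\nu=j\in\mathbb N$. The function $v_\nu(z)$ is holomorphic in $\nu$ near $j$. Each term of \eqref{eq:series} has a simple pole there, and $b_\nu$ has residue $b_j^*=(-1)^{j+1}/(4^jj!\,\Gamma(j))$. Taking the coefficients of $1$ and $\nu-j$ in the Laurent expansion, we get
\[
v_j=Q+2b_j^*z^{2j}\log z+O(z^{2j+1}),\qquad\partial_\nu v_j=Q+(2b_j^*\log^2z+C'\log z)z^{2j}+O(z^{2j+1}),
\]
where both polynomials are even and $v_j(0)=1$. Therefore
\begin{align*}
s_a&=Q+(2b_j^*\log^2z+C'\log z)x^{2j}+o(z^{2j}),\\
s_\alpha&=Q+4jb_j^*x^{2j}\log z+o(z^{2j}),\\
s_m&=Q-4jb_j^*x^{2j-1}\log z+o(z^{2j-1}).
\end{align*}
Expand $\log(z/t)$ and absorb the polynomial terms into $Q_t$. The singularities of $s_a$ and $s_m$ are
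\[
\big(-4b_j^*t^{-2j}\log t,\ x^{2j}\log|x|\big),\qquad\big(-4jb_j^*t^{1-2j},\ x^{2j-1}\log|x|\big).
\]

Whether or not $\nu$ is an integer, the table and the duplication and reflection formulas give
\begin{align*}
\text{for }s_a:\quad Ah(t)^2&=\frac{16\,\Gamma(a)^2}{(4a-1)\Gamma(\nu)^2}\,t^{-4\nu}\log^2t,&\frac BA&=\frac{\Gamma(2a)^2\sin^2(\pi a)}{\pi};\\
\text{for }s_m:\quad Ah(t)^2&=\frac{4\,\Gamma(a)^2}{(4a-3)\Gamma(\nu)^2}\,t^{2-4\nu},&\frac BA&=\frac{\Gamma(2a-1)^2\sin^2(\pi a)}{\pi}.
\end{align*}
Multiplying $Ah(t)^2$ by $p(0)/t$ yields $\Lambda(t)$ and $\Lambda_*(t)$, respectively. This proves Theorem~\ref{thm:classic}, and Theorem~\ref{thm:modified} for $a\notin\mathbb N$.

\smallskip

{\it Step 4: $\cM_k$ with $a\in\mathbb N$.} Here $2\nu$ is an odd integer, so $z^{2\nu}$ is a polynomial on each half-line. By \eqref{eq:exp}, on each half-line $s_a$ has singularity $(2b_\nu t^{-2\nu},\,z^{2\nu}\log z)$. Its constant is $B=J^*(2\nu,0)=\Gamma(2a)^4/(4a-1)$. The constant $A$ of Step 3 is $2^{4a}\Gamma(a)^2/((4a-1)\Gamma(-\nu)^2)$, so $B/A=\pi\Gamma(2a)^2/4$. The present $h^2$ is that of Step 3 divided by $\log^2t$. This gives the last line in the definition of $\Theta_k$.

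Finally, $u$ is now $e^{-z}$ times a polynomial with positive coefficients. So $s_m$ is analytic up to the endpoint of each half-line, and has singularity $(t^{-r},0)$ there for every $r>0$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Corollary~\ref{cor:exchange}.}
Put $t_k=\Theta_k^{-1/\gamma}k$. Since $\log t_k\sim\log k$, we have $\Lambda((1\pm\varepsilon)t_k)\sim(1\pm\varepsilon)^{-\gamma}\Theta_k\Lambda(k)$. For $n=\lceil e^{\pi(1\pm\varepsilon)t_k}\rceil$, Theorems~\ref{thm:classic} and~\ref{thm:modified} therefore give $L(s_a;\cP_n)/L(s_a;\cM_k)\to(1\pm\varepsilon)^{-\gamma}$. The loss $L(s_a;\cP_n)$ is nonincreasing in $n$, so $n(k)$ lies between these two values of $n$ for large $k$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:cov}.}
In each case of Steps 2--4 above, the expansions show that $s_\alpha$ has singularity $(h,0)$, with the same $h$ as $s_a$. Hence the losses of $s_b$ and $s_c$ are $o(L(s_a;V))$. Together with Theorems~\ref{thm:classic} and~\ref{thm:modified}, this shows that every diagonal entry of $Z=I-I(V)$ other than the $i$th is $o(L(s_i;V))$. Since $Z$ is the Gram matrix of $s-\Pi s$, the Cauchy--Schwarz inequality gives the same for the off-diagonal entries. Now use $(I-Z)^{-1}=I^{-1}+I^{-1}ZI^{-1}+O(\|Z\|^2)$. \hfill$\Box$

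\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:GH}.}
{\it Step 1.} Let $W$ be admissible. Let $f$ be holomorphic on $|\Im\zeta|<d$ and polynomially bounded on each narrower strip. We claim that
\begin{equation}\label{eq:strip}
\limsup_{n\to\infty}\omega_n^{-1}\log E_n(f)\le-d,
\end{equation}
with equality if $f$ extends holomorphically to no wider strip. For Hermite series, results of this kind go back to Hille \cite{Hille}.

Fix $d'<d$. For large $r$, a shift of contour shows that the Fourier transform of $f(y)/(y+2id)^r$ is $O(e^{-d'|t|})$. Cut this transform off at $|t|=(1-\varepsilon)\omega_n$, invert, and multiply by $(y+2id)^r$. The resulting function $H$ has spectrum in $\{|t|\le(1-\varepsilon)\omega_n\}$, and $|f-H|\le Ce^{-d'(1-\varepsilon)\omega_n}(1+|y|)^r$. Lemma~\ref{lem:transfer}(i) now gives \eqref{eq:strip}.

Conversely, suppose that $E_n(f)\le Ce^{-d_1\omega_n}$ with $d_1>d$. Choose $\varepsilon\in(0,1)$ so that $d_2=d_1/(1+\varepsilon)>d$. For large $|t|$, take the largest $n$ with $(1+\varepsilon)\omega_n\le|t|$; then $\omega_n=|t|/(1+\varepsilon)+O(1)$. Split $f$ into its projection onto $\cP_n$ and the residual. Apply Lemma~\ref{lem:transfer}(ii) to the first part and the Cauchy--Schwarz inequality to the second. This gives $|\widehat{yf\chi}(t)|\le Ce^{-d_2|t|}$. So $yf\chi$, and hence $f$, is holomorphic on $|\Im\zeta|<d_2$. The claim follows.

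\smallskip

{\it Step 2.} Take $m=0$. The generalized hyperbolic density satisfies Assumption~\ref{asmp} with $\lambda_\pm=\alpha\mp\beta$ and $\mu=l=0$. The function $z=\alpha\sqrt{\delta^2+x^2}$ is holomorphic, with $\Re z>0$, off the slits $\{iv:v\in\R,\ |v|\ge\delta\}$. Each score is a linear combination of
\[
1,\qquad x,\qquad\partial_\nu\log u(z),\qquad\frac{zu'(z)}{u(z)},\qquad\frac{u'(z)}{zu(z)},\qquad\frac{xu'(z)}{zu(z)} .
\]
By the properties of $K_\nu$ used earlier, each score $f$ satisfies the hypothesis of Step 1 with $d=\delta$. Likewise, $f(\pm y^2)$ satisfies it with $d=\sqrt{\delta/2}$.

The location score $-p'/p$ does not extend holomorphically to $x=i\delta$. If it did, so would $p$, and $u(z)$ would be a holomorphic function of $z^2$ near zero. But $u$ is unbounded there for $\nu\le0$, and for $\nu>0$ its expansion contains a term that is not analytic in $z^2$. So the location score gives equality in \eqref{eq:strip} in both cases.

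For $\cP_n$, apply Step 1 with $W=p$ and $\omega_n=(\alpha/\pi)\log n$. For $\cM_k$, apply it on each half-line through \eqref{eq:square}, with $\omega_{2k}=2\sqrt{\lambda_\pm k}$. Squaring the errors gives the stated exponents. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Theorem~\ref{thm:fractional}.}
We use Blaschke products, as in the classical proofs of M\"untz's theorem. Take $m=0$ and $\alpha=1$, and work on $x>0$; the other side is the same. By the expansions above, $|f(\zeta)|\le C(|\zeta|^{-r_0}+|\zeta|)$ for $|\arg\zeta|<\pi/4$, with some $0<r_0<(\mu+1)/2$. Choose $r_0<\sigma_1<\sigma<(\mu+1)/2\le1/2$.

Consider $x^{\sigma_1}f(x)/(1+x^3)$ and $xf(x)/(1+x^3)$ as functions of $\log x$. They are holomorphic on the strip of half-width $\pi/4$, and decay exponentially at both of its ends. By Fourier inversion,
\begin{equation}\label{eq:mellin}
f(x)=\int_\R\big(f_1(v)x^{-\sigma_1+iv}+f_2(v)x^{2+iv}\big)\,dv,\qquad|f_1(v)|+|f_2(v)|\le Ce^{-|v|/2}.
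\end{equation}

By duality, the distance from $f$ to the span of $x^{\sqrt j}$, $0\le j\le k$, equals $\int_0^\infty fRp\,dx$ for some unit vector $R$ orthogonal to that span. Put $q=\sqrt k$ and $G(w)=\int_0^\infty x^wR(x)p(x)\,dx$. Then $G(\sqrt j)=0$ for $j\le k$, and $|G(w)|^2\le\E|X|^{2\Re w}$. Since $\E|X|^{-2\sigma}<\infty$ and $\E|X|^{4q}\le(Cq)^{4q}$, there is $C_1$ such that $G(w)(C_1q)^{-w-1}$ is holomorphic and bounded by $1$ on the strip $-\sigma<\Re w<2q$.

Map this strip onto the upper half-plane by $Y(w)=\exp\{i\pi(w+\sigma)/(2q+\sigma)\}$. The Blaschke factor of a real zero $r$ has squared modulus
\[
1-\frac{4\,\Im Y(w)\,\Im Y(r)}{|Y(w)-\overline{Y(r)}|^2}.
\]
Let $k$ be large, $\Re w\in\{-\sigma_1,2\}$, $|\Im w|\le q$ and $r\in[q/2,q]$. Then $|Y(w)|\le C$, $\Im Y(w)\ge\varepsilon_0/q$ and $\Im Y(r)\ge\varepsilon_0$. So the squared modulus is at most $1-\varepsilon_0/q$. At least $k/2$ of the zeros $\sqrt j$ lie in $[q/2,q]$. Hence $|G(w)|\le Cq^3e^{-\varepsilon_0q}$ for these $w$.

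On the rest of the two vertical lines, $|G|\le C$. Inserting \eqref{eq:mellin} into $\int fRp\,dx$, we conclude that the distance is at most $Cq^3e^{-\varepsilon_0q}+Ce^{-q/2}$. The statement about $I(\cF_k)^{-1}$ follows as in the proof of Theorem~\ref{thm:cov}. \hfill$\Box$

\end{document}
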